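# What descendant mediators are worth: minimax limits for interventional effects with flow-on through a sparse binary network

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention on one mediator can flow on to the mediators that it causes. Chen et al. (2025) developed causal machine learning estimators for the resulting interventional effect. The descendant mediators cancel from this estimand and from its nonparametric efficient influence function. We show that discarding them can nevertheless increase the required sample size exponentially.

We consider $n$ participants, at most $K$ binary mediators, a binary outcome and finitely many baseline strata, under positivity. Each descendant and the outcome have a bounded number of parents, while the ancestors and the mediator propensity are otherwise unrestricted. Suppose the parents are known and each possible parent configuration has probability at least $\kappa$. Estimators that keep only the descendants that are parents of the outcome then have minimax error of order $n^{-1/2}+K/n$ for $K\le n$, up to a logarithmic factor. This class contains the estimators of Chen et al., with any learners, when their outcome model uses only those descendants. With all descendants, the sample size needed for a small error $\eta$ has order $\eta^{-2}+\kappa^{-1}\log K$, provided $K$ exceeds a fixed power of $1/\kappa$. A matching procedure attains this order, and no estimator improves on it. If the parents are unknown, or their configurations can be arbitrarily rare, the worst-case gain from the descendants is at most polylogarithmic.

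**Keywords:** mediation, flow-on effects, target trial, minimax lower bound, repeated regression, g-computation

## 1 Introduction

Cohort studies with omics data often ask how much disease risk could be removed by intervening on a single biomarker. Because biomarkers influence one another, such an intervention would also move those downstream of its target. Moreno-Betancur et al. (2021), building on Vansteelandt and Daniel (2017), defined interventional effects that include this flow-on by mapping them to a target trial.

Chen et al. (2025) derived one-step and partial targeted minimum loss-based (TML) estimators for the flow-on estimand. They divide the other mediators into ancestors and descendants of the target. Regarding g-computation as infeasible with many mediators, they remove the descendants by repeated regression (Díaz et al., 2021). To first order nothing is lost in the nonparametric model, because the descendants cancel from the efficient influence function (EIF). This leaves open how many mediators the approach can accommodate, and whether another use of the same data could accommodate more.

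Existing theory does not settle this question. In a fixed graph, observing mediators can reduce the asymptotic variance (Gupta et al., 2021; Guo et al., 2023), but the rate of convergence is unchanged. Lower bounds for adjusted means (Robins and Ritov, 1997; Robins et al., 2009; Zeng et al., 2024; Jin and Syrgkanis, 2025) concern data with no intermediate variables. In sparse causal networks, Bhattacharyya et al. (2020) learn a whole interventional distribution from a sample nearly linear in the number of variables. They learn its low-dimensional margins from a sample whose size does not depend on that number. However, they require the intervened variable to have few parents, whereas here it may depend on every ancestor. Yin and Wang (2020) prove that a plug-in estimator is efficient in tabular Markov decision processes, for samples at least proportional to the number of stages.

In this work, we determine the value of the descendants when flow-on passes through a sparse network of binary variables. Suppose the network is known and has no rare parent configurations. For a fixed small error, estimators that discard all descendants but the outcome's parents need a sample of order $K$. Estimators that use all descendants need a sample of order $\log K$. We prove matching lower and upper bounds for both statements, including the dependence on the rarest configuration in the second. We also show that the exponential gain disappears if either condition on the network is dropped. To our knowledge, neither this separation nor the lower bound of order $\kappa^{-1}\log K$ has been established before.

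Several ingredients come from earlier work. Replaying logged transitions without replacement is the idea of the queue-based evaluator of Mandel et al. (2016), and Teshima and Sugiyama (2021) recombine records along a causal graph. Wies et al. (2023) use parities to show that intermediate results can make prediction computationally easier. Our lower bounds use correlated perturbations of a propensity and a regression (Robins et al., 2009), moment matching (Lepski et al., 1999) and amplification by recursive gates (Valiant, 1984). One upper bound adapts the balancing estimator of Hirshberg and Wager (2021).

Section 2 motivates the question, and Section 3 defines the model. The results are stated in Section 4 and converted to sample sizes in Section 5. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Motivating example: flow-on from an inflammatory marker

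Chen et al. (2025) analysed 978 adolescents and 70 metabolites from the Longitudinal Study of Australian Children (LSAC). The exposure was overweight or obesity, the outcome was high blood pressure, and the target mediator was a dichotomised inflammatory marker. The estimated risk reduction was appreciably larger when flow-on was included. The downstream metabolites entered the estimators only as predictors in the outcome model.

To see what such an analysis can miss, imagine a cascade. The marker affects a first metabolite, which affects a second, and so on, and only the last affects the outcome. Each step is modified by a different upstream metabolite. The outcome model is then simple, and a good learner will select the last metabolite alone. The regression that follows must relate this metabolite to all the upstream ones at once. That task can be very hard, although each step of the cascade could be read from a small contingency table.

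## 3 Defining the estimation problem

### 3.1 Notation

We observe $n$ independent copies of $O=(W,A,Z,M,L,Y)\sim P$. The baseline variable $W$ has finite range, the exposure is $A\in\{a^\star,a'\}$, and the outcome is $Y\in\{0,1\}$. The target mediator, called $M_k$ by Chen et al., is $M\in\{0,1\}$. Its ancestors form the vector $Z$, and its descendants are $L=(L_1,\dots,L_J)$. There are at most $K$ mediators in total, with $K\ge5$. All are binary, coded as $0/1$ or $\pm1$. We write $X=(W,Z,M)$ and $L_{J+1}=Y$.

As in Chen et al., $\mathrm g(a\mid w)$ is the exposure propensity, and $\mathrm q(m\mid a,w)$ and $\mathrm r(m\mid a,z,w)$ are conditional laws of $M$. The outcome model $\mathrm b$ is the regression of $Y$ on all other variables. We also write $\mu(x)=E(Y\mid A=a',X=x)$.

### 3.2 Target estimand

The intervention arm of the target trial has law

$$Q(w,z,m,l,y)=\mathrm p(w)\,\mathrm p(z\mid a',w)\,\mathrm q(m\mid a^\star,w)\,\mathrm p(l,y\mid a',w,z,m).$$

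Our estimand is $\theta=E_Q(Y)=E_Q\{\mu(X)\}$. It is the functional $\theta_k'$ of Chen et al., and has a causal interpretation under their identification assumptions. The indirect effect is $E(Y_{a'})-\theta$. In our model its first term can be estimated with error $O(n^{-1/2})$ by standardising over $W$, so we concentrate on $\theta$.

The outcome and descendant components of their EIF sum to

$$\frac{1\{A=a'\}}{\mathrm g(a'\mid W)}\,\frac{\mathrm q(M\mid a^\star,W)}{\mathrm r(M\mid a',Z,W)}\,\{Y-\mu(X)\}.$$

The other components involve functions $s$, $u$ and $v$, which at $a'$ are the averages of $\mu$ under $Q$ over $M$, over $Z$ and over both. Thus neither $\theta$ nor its nonparametric EIF depends on $L$.

### 3.3 Flow-on networks

Fix $0<\epsilon\le1/4$ and an integer $d\ge3$. Throughout, $c$ and $C$ are positive constants that depend only on $\epsilon$ and $d$. Let $0\le\kappa\le1/80$.

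**Assumption 1** (Positivity). For all $a$, $w$ and $m$, we have $P(A=a,W=w)\ge\epsilon$, and $\mathrm r(m\mid a',Z,W)\ge\epsilon$ almost surely among the exposed.

**Assumption 2** (Sparse flow-on). For each $j\le J+1$ there is a vector $\mathrm{Pa}_j$ of at most $d$ coordinates of $(X,L_1,\dots,L_{j-1})$, the parents of $L_j$, such that $L_j$ is independent of $(X,L_1,\dots,L_{j-1})$ given $\mathrm{Pa}_j$ and $A=a'$.

**Assumption 3** (No rare configurations). Every nonzero probability $P(\mathrm{Pa}_j=\zeta\mid A=a')$ is at least $\kappa$.

Assumption 3 is empty when $\kappa=0$. No sparsity is imposed on $\mathrm r$ or on the law of $Z$. Moreover, $\mu$ need not be sparse, because many ancestors can reach $Y$ through $L$.

A *network* $G$ specifies the range of $W$, the ancestors, the ordered descendants and the parent sets. Let $\mathcal P(G,\kappa)$ be the set of laws that satisfy Assumptions 1–3 for $G$, and define

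$$R_n^{\rm full}(K,\kappa)=\sup_G\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(G,\kappa)}E_P|\hat\theta-\theta(P)|.$$

Here $G$ has at most $K$ mediators, and the estimator may be randomised and may depend on $G$. We compare this risk with two others.

- $R_n^{\rm red}(K,\kappa)$ allows only *reduced* estimators. These know $G$ but use no descendant other than the parents of $Y$.
- $R_n^{\rm unk}(K,\kappa)$ allows all the data to be used. The estimator knows the ancestors and the ordered descendants, but the supremum over parent sets is moved inside the infimum.

The one-step and partial TML estimators of Chen et al. use $L$ only through the fitted outcome model. Every other regression they fit has its predictors among $(W,A,Z,M)$. They are therefore reduced whenever the outcome model is trained and evaluated using only those descendants that are parents of $Y$. This holds for any SuperLearner library, cross-fitting scheme or weight stabilisation.

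## 4 Limits of estimation

### 4.1 Emulating the target trial with all descendants

We first give the benchmark. The following procedure builds $N=\lfloor\epsilon^2n/4\rfloor$ synthetic trial participants, one variable at a time, by copying values from observed donors.

1. Give each synthetic participant the value of $W$ of a donor.
2. Give each the whole vector $Z$ of an exposed donor with the same $W$.
3. Give each the value of $M$ of an unexposed donor with the same $W$.
4. For $j=1,\dots,J+1$, give each the value of $L_j$ of an exposed donor whose observed $\mathrm{Pa}_j$ equals the synthetic participant's.

For each variable, donors are drawn at random without replacement from the eligible pool. They become available again for the next variable. A pool that is too small is sampled with replacement, and an empty pool returns a fixed default value.

Let $\hat\theta_{\rm g}$ be the conditional expectation, given the data, of the mean synthetic outcome. Given the data and all earlier assignments, each participant's donor is uniform on its pool. Hence $\hat\theta_{\rm g}$ is the g-computation estimator based on empirical conditional frequencies.

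**Theorem 4.1** (Emulation of the trial). *Suppose Assumptions 1–3 hold for a known network, and $N\ge1$. The law of the synthetic sample is within total variation distance*

$$\beta=2^{d+2}\epsilon^{-1}K\exp(-\epsilon\kappa n/12)$$

*of $Q^{\otimes N}$. Consequently $E|\hat\theta_{\rm g}-\theta|\le(4N)^{-1/2}+\beta$.*

Section S2 contains the proof. For fixed $\kappa>0$, the estimator is root-$n$ consistent with as many as $e^{c\kappa n}$ mediators, and $\mathrm r$ is never estimated. An exact binomial interval computed from the synthetic outcomes falls short of its nominal coverage by at most $\beta$.

### 4.2 The cost of discarding descendants

**Theorem 4.2** (Reduced estimators). *For all $n$ and $K$, and $0\le\kappa\le1/80$,*

$$R_n^{\rm red}(K,\kappa)\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac Kn\Big\}.$$

*The term $K/n$ arises even when $\mathrm b$, $\mathrm g$, $\mathrm q$ and the law of $(W,A,Z)$ are known. Conversely, for $K\le n$, an estimator that uses no descendants gives*

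$$R_n^{\rm red}(K,\kappa)\le C\Big\{\frac1{\sqrt n}+\frac Kn\log\frac{en}K\Big\}.$$

The proof, in Section S3, uses a cascade like that of Section 2. Reduced estimators can thus be uniformly consistent if and only if $K=o(n)$. They cannot be uniformly root-$n$ consistent when $K/\sqrt n\to\infty$.

The cascade also bears on the conditions for asymptotic normality in the April 2025 version of Chen et al. Their Assumption 2 asks that the products of $L^2$ errors be $o_P(n^{-1/2})$ for seven pairs:

$$(\mathrm g,v),\quad(\mathrm b,\mathrm q),\quad(\mathrm b,\mathrm r),\quad(s,\mathrm r),\quad(\mathrm q,u),\quad(\mathrm q,\mathrm r),\quad(\mathrm q,\mathrm g).$$

The pair $(\mu,\mathrm r)$ is absent, and no reduced estimator can make up for it uniformly.

**Corollary 1** (The seven product rates do not suffice). *Let $K=\lceil n^{3/5}\rceil$. For large $n$ there are a network, a family of laws satisfying Assumptions 1–3, and one set of non-random nuisance estimates with the following properties. All seven products are $O(n^{-3/5})$ uniformly over the family, yet every reduced estimator has maximal expected error at least $cn^{-2/5}$ over it.*

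Computation can become an obstacle with far fewer mediators. Consider examples consisting of $\nu$ uniform signs and a label. The label is the product of a fixed, uniformly chosen subset of the signs, flipped with probability $1/4$. The *learning parity with noise* assumption (see Blum et al., 2003) states that no algorithm running in time polynomial in $\nu$ distinguishes such labels from independent uniform labels with constant advantage.

**Corollary 2** (Computational cost). *Under this assumption, for any fixed $\gamma>0$ and $K=\lceil n^\gamma\rceil$, no polynomial-time reduced estimator is uniformly consistent under Assumptions 1–3.*

Both corollaries are proved in Section S4. In contrast, the synthetic sample of Section 4.1 is built in polynomial time.

### 4.3 A limit for all estimators

Theorem 4.1 becomes uninformative when $\log K$ is a large multiple of $\kappa n$, because some donor pools may then be empty. One might expect another estimator to tolerate a few empty pools among very many. The next result shows that none can.

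**Theorem 4.3** (Exponentially many mediators). *There is an absolute constant $C_0$ such that, for $0<\kappa\le1/80$,*

$$\log K\ge C_0\{\kappa n+\log(1/\kappa)\}\quad\Longrightarrow\quad R_n^{\rm full}(K,\kappa)\ge1/100.$$

The construction is given in Section S5. A subgroup of participants has $\nu$ ancestor probabilities shifted by a relative amount of order $\delta$. Moment matching hides the shifts to first order, so that the subgroup cannot be recognised among those with $M=0$ when $n^4\nu\delta^4$ is small. A tree of majority votes then amplifies the effect of the shifts by a power of $\nu$ greater than $\nu^{1/4}$. An undetectable change in the size of the subgroup therefore moves $\theta$ by a constant.

### 4.4 Unknown parents and rare configurations

Defining $\theta$ requires only the division into ancestors and descendants. The exponential gain requires more, and even a complete ordering of the descendants is not enough.

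**Theorem 4.4** (Both conditions are needed). *Let $R$ be either $R_n^{\rm unk}(K,\kappa)$, with $0\le\kappa\le1/80$, or $R_n^{\rm full}(K,0)$. Then*

$$c\min\Big\{1,\ \frac1{\sqrt n}+\frac K{n\log K}\Big\}\ \le\ R\ \le\ C\Big\{\frac1{\sqrt n}+\frac{K\log(en)}n\Big\}.$$

*The upper bound is achieved without using any descendant.*

Section S6 gives the proof. With unknown parents, the obstacle is a collection of nearly duplicate ancestors whose roles cannot be told apart.

## 5 Implications for sample size

Table 1 gives the smallest $n$ for which the minimax error is at most $\eta$. It assumes that $\eta$ is below a small constant, $\kappa>0$ and $K\ge\kappa^{-2C_0}$, where we take $C_0\ge1$.

| Setting | Necessary order | Sufficient order |
|---|---|---|
| Known network, all descendants | $\eta^{-2}+\kappa^{-1}\log K$ | $\eta^{-2}+\kappa^{-1}\log K$ |
| Known network, reduced estimators | $\eta^{-2}+K/\eta$ | $\eta^{-2}+(K/\eta)\log(1/\eta)$ |
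| All descendants, with unknown parents or without Assumption 3 | $\eta^{-2}+K/(\eta\log K)$ | $\eta^{-2}+(K/\eta)\log(K/\eta)$ |

*Table 1. Sample sizes for expected absolute error $\eta$, up to constants depending on $\epsilon$ and $d$.*

The last two rows invert Theorems 4.2 and 4.4. In the first row, necessity follows from Theorem 4.3 and the parametric bound in Section S1. Sufficiency follows from Theorem 4.1 and the inequality $\kappa^{-1}\log(1/\eta)\le\eta^{-2}+\kappa^{-1}\log(1/\kappa)$.

For studies such as LSAC, the table supports two conclusions. When only an ordering is credible, discarding the descendants costs at most logarithmic factors in the worst case. When a sparse pathway map is credible and its configurations are common, using it can give a gain that no improvement of the learners in a reduced estimator could match.

## 6 Discussion

We have shown that variables absent from the nonparametric EIF can determine whether an interventional effect is estimable at all. This is compatible with nonparametric efficiency theory, which concerns a fixed law and makes no use of a network. The gain comes from the additional assumptions, and the procedure of Section 4.1 has no protection against a misspecified network.

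Our results have limitations. They are worst-case statements with unoptimised constants, and they do not imply that the LSAC estimates are biased. The lower bounds carry over to larger models that contain our binary constructions, but the upper bounds are proved only for binary mediators and finitely many baseline strata. Theorem 4.2 does not cover an outcome learner that sees every descendant and passes information about them to later regressions. Finally, logarithmic gaps remain in Theorems 4.2 and 4.4. Closing them, and treating continuous metabolites, are natural next steps.

## References

Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A. and Vinodchandran, N. V. (2020). Learning and sampling of atomic interventions from observations. arXiv:2002.04232.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM* 50.

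Chen, T., Vansteelandt, S., Burgner, D., Mansell, T. and Moreno-Betancur, M. (2025). Causal machine learning for high-dimensional mediation analysis using interventional effects mapped to a target trial. arXiv:2504.15834.

Díaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108.

Guo, F. R., Perković, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika* 110.

Gupta, S., Lipton, Z. C. and Childers, D. (2021). Estimating treatment effects with observed confounders and mediators. *UAI*.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

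Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Moreno-Betancur, M., Moran, P., Becker, D., Patton, G. C. and Carlin, J. B. (2021). Mediation effects that emulate a target randomised trial. *Statistical Methods in Medical Research* 30.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Teshima, T. and Sugiyama, M. (2021). Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. *UAI*.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms* 5.

Vansteelandt, S. and Daniel, R. M. (2017). Interventional effects for mediation analysis with multiple mediators. *Epidemiology* 28.

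Wies, N., Levine, Y. and Shashua, A. (2023). Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*.

Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# Supplementary Material

## S1 Conventions for the lower bounds

In every construction, $W$ is constant and $A$ is uniform. Given $A=a^\star$, all other variables are independent and uniform. Thus $M$ is uniform under $Q$, and we need only describe the exposed.

Consider two priors on the model. Let $\Delta$ be the absolute difference between their means of $\theta$. Let $\mathrm{TV}$ be the total variation distance between the two mixture laws of the data available to the estimator. The maximal risk $R$ of any estimator satisfies

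$$2R\ge\Delta-\mathrm{TV}.\tag{1}$$

Indeed, we may truncate the estimator to $[0,1]$. Its two mixture means then differ by at most $\mathrm{TV}$, and each is within $R$ of the corresponding prior mean of $\theta$.

If $\theta$ is constant under each prior, integrating the triangle inequality against the minimum of the two mixture laws gives Le Cam's bound

$$2R\ge\Delta(1-\mathrm{TV}).\tag{2}$$

We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

All three minimax risks are at least $cn^{-1/2}$. To see this, let the exposed have independent uniform mediators and an independent outcome with mean $1/2$ or $1/2+1/(4\sqrt n)$. Then $\chi^2\le\{1+1/(4n)\}^n-1\le1$, and (2) applies.

## S2 Proof of Theorem 4.1

Define an ideal procedure that differs from the actual one only when a pool is smaller than the number of requests made to it. In that case it serves those requests with fresh independent draws from the true conditional law.

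Reveal the observed data in the following order:

1. all $W_i$;
2. all $A_i$;
3. the $Z_i$ of the exposed;
4. the $M_i$ of the unexposed;
5. the $M_i$ of the exposed;
6. the columns $L_1,\dots,L_{J+1}$ of the exposed, one at a time.

Just before a column is revealed and copied, condition on everything revealed so far and on all earlier randomisation. The pools and the requests are then determined. The values held by the pool members are conditionally independent, and within each pool they follow the corresponding conditional law under $Q$. For $L_j$, this is Assumption 2. The donors are distinct and are selected without reference to these values.

Hence, given their histories, the synthetic participants receive independent values with the correct conditional laws. By induction, the ideal sample has law $Q^{\otimes N}$.

By Assumption 1, the ratio of $Q(x,l,y)$ to $P(A=a',X=x,L=l,Y=y)$ is $\mathrm q/(\mathrm g\mathrm r)\le\epsilon^{-2}$. In particular, the ideal procedure never requests a configuration of probability zero.

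The two procedures can be coupled to agree unless the ideal one meets a shortage. There is none when copying $W$. Consider any other pool whose membership probability $\pi$ is positive. Then $\pi\ge\epsilon$ for the $Z$ and $M$ pools, and $\pi\ge\epsilon\kappa$ for the rest. The pool size is $\mathrm{Bin}(n,\pi)$. The number of requests in the ideal procedure is binomial with mean at most $N\epsilon^{-2}\pi\le n\pi/4$. Chernoff's bounds give

$$P(\text{size}\le n\pi/2)+P(\text{requests}\ge n\pi/2)\le e^{-n\pi/8}+e^{-n\pi/12}.$$

The variable $W$ has at most $1/(2\epsilon)$ values, and $J+1\le K$. There are therefore at most $(1+2^dK)/\epsilon$ such pools. A union bound shows that a shortage has probability at most $\beta$.

The mean ideal outcome has expectation $\theta$ and variance at most $1/(4N)$. The mean actual outcome thus has expected absolute error at most $(4N)^{-1/2}+\beta$. Jensen's inequality transfers this bound to $\hat\theta_{\rm g}$. ∎

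## S3 Proof of Theorem 4.2

### S3.1 Lower bound

Let $\nu=\lfloor(K-3)/2\rfloor\ge K/6$. For $\omega\in\{0,1\}^\nu$ and $0\le\delta\le1/4$, define $P_{\omega,\delta}$ among the exposed as follows. The ancestors $Z_0,\dots,Z_\nu$ are independent uniform signs, and

$$\psi_\omega(Z)=Z_0\prod_{j=1}^\nu Z_j^{\omega_j},\qquad P(M=m,Y=y\mid Z)=\tfrac14\{1+2\delta\psi_\omega(Z)(2m-1)y\}.\tag{3}$$

The descendants are

$$L_1=(2M-1)Z_0Z_1^{\omega_1},\qquad L_j=L_{j-1}Z_j^{\omega_j}\quad(2\le j\le\nu),\qquad L_{\nu+1}=Y.$$

Thus $L_\nu=(2M-1)\psi_\omega(Z)$, and there are $2\nu+3\le K$ mediators. From (3),

$$\mathrm r(M\mid a',Z)=\frac{1+\delta L_\nu}2,\qquad\mu(X)=\frac{1+2\delta L_\nu}{2(1+\delta L_\nu)}.\tag{4}$$

Assumption 2 holds for one network that does not depend on $(\omega,\delta)$. The parents of $L_1$ are $(M,Z_0,Z_1)$, and those of $L_j$ are $(L_{j-1},Z_j)$ for $2\le j\le\nu$. The parent of $L_{\nu+1}$ is $L_\nu$, and the parent of $Y$ is $L_{\nu+1}$.

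Assumption 1 holds because $\mathrm r\ge3/8$. The law of $(Z,M)$ is at least $3/4$ times the uniform law, under which the parent vectors of $L_1,\dots,L_{\nu+1}$ are uniform. Also $L_{\nu+1}$ is uniform. Every configuration therefore has probability at least $3/32$, which gives Assumption 3. The functions $\mathrm b$, $\mathrm g$ and $\mathrm q$, and the law of $(W,A,Z)$, do not depend on $(\omega,\delta)$.

Under $Q$, the sign $L_\nu$ is uniform. By (4),

$$\theta=\frac12-\frac{\delta^2}{2(1-\delta^2)}.\tag{5}$$

A reduced estimator sees $(A,Z,M,L_{\nu+1},Y)$. When $\delta=0$, the law of these variables is free of $\omega$. Relative to that law, the likelihood ratio of one observation is

$$\Lambda_\omega=1+2\delta\,1\{A=a'\}\,\psi_\omega(Z)(2M-1)Y.$$

The functions $\psi_\omega$ are orthonormal and have mean zero, so $E_0(\Lambda_\omega\Lambda_{\omega'})=1+\delta^21\{\omega=\omega'\}$. Take $\omega$ uniform and $\delta^2=\min\{1/16,\nu/(4n)\}$. The mixture for $n$ observations has

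$$\chi^2=2^{-\nu}\{(1+\delta^2)^n-1\}\le2^{-\nu}e^{\nu/4}\le1.$$

By (2) and (5), the risk is at least $\delta^2/8$. Combining this with Section S1 proves the lower bound.

### S3.2 Upper bound

Let $P'=P(\cdot\mid A=a')$, and let $\|\cdot\|$ be the $L^2(P')$ norm.

**Lemma S1.** *For a network $G$ and an integer $T\ge1$, let $\mathcal F_T$ consist of the regression functions generated by $G$ when all conditional probabilities of $L_1,\dots,L_{J+1}$ are multiples of $1/T$. Then $\log|\mathcal F_T|\le CK\log(T+1)$. Under Assumptions 1 and 2, $\min_{f\in\mathcal F_T}\|f-\mu\|\le(4T)^{-1/2}$.*

*Proof.* There are at most $2^dK/\epsilon$ conditional probabilities, which gives the first claim.

For each node and each parent configuration, draw an independent list of $T$ independent values from the true conditional law. Use an arbitrary law for configurations of probability zero. Let $f\in\mathcal F_T$ be generated by the frequencies in these lists.

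Fix $x$ with $P'(X=x)>0$. Pass $T$ participants from $x$ through the network, assigning list entries at random without replacement. No list can run out. As in Section S2, their outcomes are independent Bernoulli variables with mean $\mu(x)$. Given the lists, each outcome has mean $f(x)$. Thus $f(x)$ is a conditional expectation of their average, and $E\{f(x)-\mu(x)\}^2\le1/(4T)$. Integrating over $x$ shows that some realisation of $f$ has the required accuracy. ∎

**Lemma S2.** *Let $\mathcal F$ be a finite set of $[0,1]$-valued functions of $x$, and let $H=\log|\mathcal F|$. There is an estimator based on $(W,A,Z,M,Y)$ whose expected absolute error under Assumption 1 is at most*

$$C\Big\{n^{-1/2}+H/n+\min_{f\in\mathcal F}\|f-\mu\|\Big\}.$$

*Proof.* We may assume that $n$ is large. Put $N=\lfloor\epsilon^2\lfloor n/2\rfloor/4\rfloor$. Apply steps 1–3 of Section 4.1 to the first half of the sample to obtain $X_1^*,\dots,X_N^*$. Let $(X_i,Y_i)$, $i\le N$, be the first $N$ exposed records in the second half.

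By Section S2 and Chernoff's bound, these agree with independent random samples from $Q$ and $P'$ outside an event of probability at most $Ce^{-cn}$. We truncate the final estimate to $[0,1]$, and report $1/2$ if there are too few exposed records. It is then enough to analyse the ideal samples.

The ratio $\alpha(x)=Q(x)/P'(x)$ is at most $B=\epsilon^{-2}$. Let $\hat f$ be a least squares fit of the $Y_i$ on the $X_i$ over $\mathcal F$. Let $\hat\gamma\in[0,B]^N$ minimise

$$\Gamma(\gamma)=\max_{h\in\mathcal F-\mathcal F}\frac1N\sum_i\{h(X_i^*)-\gamma_ih(X_i)-h(X_i)^2\},$$

with ties broken without using the $Y_i$. Define

$$\hat\theta=\frac1N\sum_i\big[\hat f(X_i^*)+\hat\gamma_i\{Y_i-\hat f(X_i)\}\big].$$

We use one elementary fact twice. If $|\xi|\le B_1$ and $E\xi^2\le-B_1E\xi$, then $Ee^{\xi/B_1}\le1$, because $e^x\le1+x+x^2$ on $[-1,1]$. By Jensen's inequality, the largest of the sample means of $S$ such variables has expectation at most $B_1(\log S)/N$.

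First take $\xi=h(X^*)-\alpha(X)h(X)-h(X)^2$. This variable is bounded by $B+2$, has mean $-\|h\|^2$, and has second moment at most $3(B+B^2+1)\|h\|^2$. Comparing $\hat\gamma$ with the weights $\alpha(X_i)$ gives

$$E\,\Gamma(\hat\gamma)\le CH/N.$$

Next let $f_0$ minimise $\|f-\mu\|$ over $\mathcal F$, and put $e_i=Y_i-\mu(X_i)$. With empirical norms and inner products, the least squares property gives

$$\|\hat f-\mu\|_N^2\le2\|f_0-\mu\|_N^2-4\langle e,f_0-\mu\rangle_N+\max_{f\in\mathcal F}\{4\langle e,f-\mu\rangle_N-\|f-\mu\|_N^2\}.$$

The fact applies to $\xi=4e(f-\mu)-(f-\mu)^2$ with $B_1=25$. For $\hat h=\hat f-f_0$, it follows that $E\|\hat h\|_N^2\le C(\|f_0-\mu\|^2+H/N)$.

Finally,

$$\begin{aligned}\hat\theta-\theta={}&\frac1N\sum_i\{\hat h(X_i^*)-\hat\gamma_i\hat h(X_i)\}+\frac1N\sum_i\hat\gamma_ie_i\\&+\frac1N\sum_i\hat\gamma_i(\mu-f_0)(X_i)+\Big\{\frac1N\sum_if_0(X_i^*)-\theta\Big\}.\end{aligned}$$

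Because $\mathcal F-\mathcal F$ is symmetric, the first term is at most $\Gamma(\hat\gamma)+\|\hat h\|_N^2$ in absolute value. The weights do not involve the $Y_i$, so the second has expected absolute value at most $B/\sqrt N$. The corresponding bounds for the last two terms are $B\|f_0-\mu\|$ and $N^{-1/2}+B\|f_0-\mu\|$. Summing proves the lemma. ∎

Applying both lemmas with $T=\lceil(n/K)^2\rceil$ completes the proof of Theorem 4.2. ∎

## S4 Proofs of Corollaries 1 and 2

For Corollary 1, use the family of Section S3.1, including the laws with $\delta=0$. The nonzero value of $\delta^2$ has order $n^{-2/5}$. Use the true $\mathrm b$, $\mathrm g$ and $\mathrm q$, and estimate each of $\mathrm r$, $s$, $u$ and $v$ by $1/2$.

At $a^\star$ these estimates are exact. At $a'$, averaging (4) over either $M$ or $Z$ shows that $s=u=v=\theta$. The only product that can be nonzero is therefore the one for $(s,\mathrm r)$. By (4) and (5), it is at most $\delta^3=O(n^{-3/5})$. The lower bound $\delta^2/8$ still applies, because non-random estimates carry no information. ∎

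For Corollary 2, take a labelled example $(Z_1,\dots,Z_\nu,\ell)$ and draw $A$ uniformly. If $A=a^\star$, generate an unexposed record. Otherwise draw a uniform sign $Z_0$, draw $(M,Y)$ with probabilities $\frac14\{1+Z_0\ell(2m-1)y\}$, and set $L_{\nu+1}=Y$.

Noisy parity labels produce the reduced data of $P_{\omega,1/4}$, and uniform labels produce those of $P_{\omega,0}$. By (5), the two values of $\theta$ differ by $1/30$. Choose $n$ polynomial in $\nu$ with $n^\gamma\ge2\nu+3$. Thresholding a uniformly consistent polynomial-time reduced estimator would then distinguish the two cases with probability tending to one. ∎

## S5 Proof of Theorem 4.3

Let $h$ be the largest integer with $3^{h+1}\le K$, and put

$$\nu=3^h,\qquad\lambda=4\kappa\le1/20,\qquad\delta=(3/4)^h,\qquad D=\lfloor h/25\rfloor.$$

Note that $\log n\le\kappa n+\log(1/\kappa)$. By choosing $C_0$ large, we can therefore make $h$ exceed any fixed multiple of $1+\kappa n+\log(1/\kappa)+\log n$. Since $(33/32)^{25}>2$ and $16/25>2\log(4/3)$, we may assume that

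$$n\delta\le\tfrac12,\qquad(11/8)^h\lambda\delta2^{-D}\ge\tfrac32,\qquad\frac{8en\lambda}D\le e^{-16},\qquad2e^{-16D}\le\delta^2.\tag{6}$$

**The two priors.** Draw $\phi_1,\dots,\phi_\nu$ independently and uniformly on $[0,2\pi]$. Set

$$t_j=\lambda(5-4\cos\phi_j),\qquad\sigma_j=\cos(D\phi_j).$$

The priors are indexed by $\rho\in\{1/4,3/4\}$. Given the angles, an exposed participant is generated as follows.

1. Draw $M$ uniformly. Draw an unobserved $U\in\{0,1\}$ with $P(U=1\mid M=1)=1/2$ and $P(U=1\mid M=0)=\rho$.
2. Draw independent $Z_j\sim\mathrm{Bernoulli}(t_j+\lambda\delta U\sigma_j)$ for $j\le\nu$.
3. Draw independent signs $L_j$ with means $M\lambda(Z_j/t_j-1)$ for $j\le\nu$. These means lie in $(-1,1)$.
4. Place these signs at the leaves of a complete ternary tree of height $h$. Each internal node is a further descendant, equal to the majority of its three inputs. Let $Y$ indicate that the root equals $1$.

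There are at most $3\nu\le K$ mediators, and Assumption 2 holds for a fixed network. The variable $U$ serves only to describe the law of $(Z,M)$.

Since $Z$ and $M$ are independent given $U$, the propensity $\mathrm r(1\mid a',Z)$ is an average of the values $P(M=1\mid U)\in\{2/5,2/3\}$. This gives Assumption 1. The probabilities in step 2 lie in $[\lambda/2,1/2]$, so each value of $(Z_j,M)$ has probability at least $\lambda/4=\kappa$. Given $M=0$, the leaves are independent and uniform, so all other parent configurations have probability at least $1/16$. This gives Assumption 3.

**Separation of the estimands.** Under $Q$, the mediator $M$ is uniform and independent of $(U,Z)$, and $U=1$ with probability $1/4+\rho/2$. Given $(U,M)$, the leaves are independent. They have mean zero unless $U=M=1$.

When $U=M=1$, averaging over the angles makes the leaves independent with common mean

$$x_0=\lambda\delta\,E\frac{\cos(D\phi)}{5-4\cos\phi}=\frac{\lambda\delta2^{-D}}3.$$

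Here we used the Poisson kernel identity $3/(5-4\cos\phi)=1+2\sum_{k\ge1}2^{-k}\cos(k\phi)$.

One layer of majorities maps the mean $x$ to $(3x-x^3)/2$. This map is increasing on $[0,1]$ and is at least $11x/8$ on $[0,1/2]$. By (6), the mean at the root satisfies $x_h\ge\min\{1/2,(11/8)^hx_0\}=1/2$. The prior mean of $\theta$ is

$$\frac12+\frac14\Big(\frac14+\frac\rho2\Big)x_h,$$

so $\Delta\ge1/32$.

**Closeness of the mixtures.** Condition on all $(A_i,M_i)$ and on the vector $\mathbf u$ of values of $U$ among the exposed. After averaging over the angles, the $\nu$ columns $(Z_{ij},L_{ij})_{i\text{ exposed}}$ are independent with a common law $F_{\mathbf u}$. The remaining exposed data are functions of these columns.

Define $\mathbf u^0$ by $u_i^0=u_iM_i$. The joint law of the exposures, the target mediators and $\mathbf u^0$ does not depend on $\rho$. Hence

$$\mathrm{TV}\le2\max\mathrm{TV}\big(F_{\mathbf u}^{\otimes\nu},F_{\mathbf u^0}^{\otimes\nu}\big),\tag{7}$$

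where the maximum is over the conditioning values.

Consider one column and drop the index $j$. When $u_i=0$, the mass function of $(Z_i,L_i)$ given $\phi$ is

$$f_i(1,l)=\tfrac12\{t+lM_i\lambda(1-t)\},\qquad f_i(0,l)=\tfrac12(1-t)(1-lM_i\lambda).$$

This is affine in $t$. We can therefore write $f_i=f_i^0+f_i^1\cos\phi$, where $f_i^0$ and $f_i^1$ are free of $\phi$ and have $\ell^1$ norms $1$ and $8\lambda$.

Let $w_i=\lambda/t$ if $z_i=1$, and $w_i=-\lambda/(1-t)$ if $z_i=0$. Then $|w_i|\le1$ and

$$F_{\mathbf u}=E_\phi\prod_if_i\,(1+\delta u_i\sigma w_i).$$

Put $F=E_\phi\prod_if_i$ and $T_i=E_\phi(\sigma w_i\prod_kf_k)$. Expanding the product and using $n\delta\le1/2$ gives

$$F_{\mathbf u}\ge F/2,\qquad|T_i|\le F,\qquad\Big|F_{\mathbf u}-F-\delta\sum_iu_iT_i\Big|\le(n\delta)^2F.\tag{8}$$

Suppose $M_i=0$. Then $w_if_i=\pm\lambda/2$ is free of $\phi$ and has $\ell^1$ norm $2\lambda\le1$. Expand $\prod_{k\ne i}f_k$ in powers of $\cos\phi$. Every power below $D$ is orthogonal to $\sigma=\cos(D\phi)$. By (6),

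$$\|T_i\|_1\le\sum_{k\ge D}\binom nk(8\lambda)^k\le\sum_{k\ge D}\Big(\frac{8en\lambda}D\Big)^k\le2e^{-16D}\le\delta^2.$$

Since $|T_i|\le F$, it follows that $\sum T_i^2/F\le\delta^2$, where the sum is over the values of the column.

The vectors $\mathbf u$ and $\mathbf u^0$ differ only where $M_i=0$. By (8) and the Cauchy–Schwarz inequality,

$$\chi^2(F_{\mathbf u}\,\|\,F_{\mathbf u^0})\le2\sum\frac{(F_{\mathbf u}-F_{\mathbf u^0})^2}F\le4n^2\delta^4+16n^4\delta^4\le20n^4\delta^4.$$

The Kullback–Leibler divergence between the $\nu$-fold products is thus at most

$$20n^4\nu\delta^4=20n^4(243/256)^h.$$

For large $C_0$, Pinsker's inequality and (7) give $\mathrm{TV}\le1/100$. By (1), the risk is at least $(1/32-1/100)/2>1/100$. ∎

## S6 Proof of Theorem 4.4

**Upper bound.** The claim is trivial when $K>n$. Otherwise, take the union of the classes $\mathcal F_T$ of Lemma S1, with $T=\lceil(n/K)^2\rceil$, over the at most $(K+2)^{dK}$ choices of parent sets. The logarithm of its size is at most $CK\log(en)$. Lemma S2 gives the bound. Neither lemma uses Assumption 3.

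**Lower bound with unknown parents.** By Section S1, we may assume that $K$ is large. Put

$$\nu=\lfloor K/3\rfloor-1,\qquad N_0=\Big\lfloor\frac\nu{e\log(8\nu)}\Big\rfloor\ge2,\qquad\tau=\min\Big\{1,\frac{N_0}{8n}\Big\}.$$

The ancestors are $T$, $Z_0$ and the pairs $(Z_j,Z_j')$ for $j\le\nu$. We first define a base law $\mathrm p_0$ for them. Let $T\sim\mathrm{Bernoulli}(\tau)$. Given $T$, let $S_1,\dots,S_\nu$ be independent $\mathrm{Bernoulli}(T/N_0)$ variables. Independently, let $Z_0,\dots,Z_\nu$ be independent uniform signs, and set $Z_j'=(-1)^{S_j}Z_j$.

For $\omega\in\{0,1\}^\nu$, let $V_j=Z_j$ if $\omega_j=0$, and $V_j=Z_j'$ otherwise. Put $\psi_\omega=Z_0\prod_jV_j$. Define laws $P_\omega^\pm$ among the exposed by taking $M$ uniform and proceeding as follows.

- If $M=1$, the ancestors have law $\mathrm p_0$, and $L_j=L_{j-1}V_j$ for $j\le\nu$, with $L_0=Z_0$.
- If $M=0$, the ancestors have law $\mathrm p_0\,(1\pm T\psi_\omega/2)$, and the $L_j$ are independent uniform signs.

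In both cases $Y=1\{L_\nu=1\}$. Averaging over $Z_0$ shows that the tilted law is a probability law with the same distribution of $(T,S)$ as $\mathrm p_0$.

There are $3\nu+3\le K$ mediators, and $\mathrm r(1\mid a',Z)\in[2/5,2/3]$. The parents of $L_j$ are $(L_{j-1},V_j,M)$, and the parent of $Y$ is $L_\nu$. Without the tilt these parent vectors are uniform, so with it each configuration has probability at least $1/16$. Assumptions 1–3 therefore hold. Since $E(\psi_\omega\mid A=a')=\pm\tau/4$, we have $\theta=1/2\pm\tau/16$.

Call a coordinate $j$ *private* to an exposed participant if $S_j=1$ for that participant and for no other exposed participant. Let $\mathcal E$ be the event that every exposed participant with $T=1$ has a private coordinate.

By Markov's inequality, more than $N_0$ exposed participants have $T=1$ with probability at most $1/8$. Condition on the exposures and the values of $T$, and suppose there are at most $N_0$ such participants. Each coordinate is private to a given one of them with probability at least $N_0^{-1}(1-1/N_0)^{N_0-1}\ge1/(eN_0)$, independently across coordinates. Under every law considered,

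$$P(\mathcal E^c)\le\tfrac18+N_0\exp\{-\nu/(eN_0)\}\le\tfrac14.$$

Take $\omega$ uniform. A participant's likelihood factor depends on $\omega_j$ only if that participant is exposed and has $S_j=1$. Fix a sample in $\mathcal E$ and an exposed participant with $M=0$ and $T=1$. Flipping $\omega_j$ at a private coordinate reverses this participant's $\psi_\omega$ and changes no other factor. Averaging over that coordinate replaces the tilt $1\pm\psi_\omega/2$ by $1$.

Doing so for every such participant shows that the two mixtures agree on $\mathcal E$. Hence $\mathrm{TV}\le1/4$, and (2) gives a risk of at least

$$\frac{3\tau}{64}\ge c\min\Big\{1,\frac K{n\log K}\Big\}.$$

**Lower bound with known parents and $\kappa=0$.** Repeat the construction with $Z_1=\dots=Z_\nu=1$, keeping $Z_0$ uniform. Then $V_j=(Z_j')^{\omega_j}$, so $(L_{j-1},Z_j',M)$ is a valid parent vector for every $\omega$. The network is now fixed, and Assumption 3 is empty. Positivity, the values of $\theta$ and the comparison of the mixtures are unchanged. ∎
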